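# THE NUMBER OF LIMITS NEEDED TO SOLVE HIERARCHICAL VARIATIONAL INEQUALITIES OVER THE SPLIT FEASIBILITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Viscosity methods converge strongly to the solution of a variational inequality over a split feasibility problem. They assume that the inequality comes from a contraction, and that the linear operator and its adjoint are applied exactly. We show that neither assumption can be dropped, whatever the algorithm. Consider solvable hierarchies of $m$ variational inequalities defined by nonexpansive mappings on $\ell^2$. If each approximation uses finitely many exact evaluations of the projections, the mappings, the operator and its adjoint, then exactly $m+1$ nested limits are needed in the worst case. If the operator is available only through its matrix entries, exactly $m+2$ are needed. Whenever more than one limit is needed, a Slater condition saves one. In particular, with one nonexpansive level, no iterative method converges to a solution on all problems, even in $\mathbb R^4$. For bounded constraint sets and unique solutions, the same one-level problem in $\ell^2$ admits a weakly convergent method but no strongly convergent one.

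**KEYWORDS:** Split feasibility problem; Hierarchical variational inequality; Weak and strong convergence; Finite sections; Solvability complexity index

## 1. Introduction

Given closed convex sets $C,Q$ in real Hilbert spaces and a bounded linear operator $F$, the split feasibility problem of Censor and Elfving [1] is

$$\text{find } u\in\Omega:=\{x\in C: Fx\in Q\}. \tag{SFP}$$

Byrne's CQ algorithm [2] solves it using $P_C$, $P_Q$, $F$ and $F^*$, and the step size of López et al. [3] avoids knowledge of $\|F\|$. Pham and Vu [4] combined this step size with inertia and Moudafi's viscosity term [5]. Their method selects, in norm, the solution of a variational inequality over $\Omega$ defined by a contraction. They illustrate it by a computation with two balls in $\ell^2$.

Two questions arise. Can the contraction be replaced by a nonexpansive mapping? Does convergence survive when each step reads only finitely many entries of $F$? To treat both, let $f_1,\dots,f_m$ be nonexpansive and put

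$$S_0=\Omega,\qquad S_j=\{u\in S_{j-1}:\langle u-f_j(u),v-u\rangle\ge0\ \ \forall v\in S_{j-1}\}. \tag{H}$$

Such hierarchies include convex bilevel and multilevel optimization. The theorems known to us on convergence to a point of $S_m$, $m\ge1$, need something extra, such as an error bound, a summability condition involving the data, or a hypothesis on the generated sequence [6]–[9]. Without it, one obtains statements about cluster points or gap functions [10], [11].

Existing negative results show that particular schemes fail to converge [12] or converge only weakly [13], [14], or that no computable rate or finite-time guarantee exists [15], [16]. They do not exclude some other convergent method. Indeed, many weakly convergent methods can be made strongly convergent by a general modification [17].

In this paper we determine the *solvability complexity index* [18], [19] of (H), that is, the least number of nested limits with which it can be solved. An ordinary iterative method uses one limit. Theorem 3.1 gives the index for every $m$, for weak and strong convergence, for exact operators and finite sections, and with or without a Slater condition. Both questions have negative answers. Moreover, there is a class of problems on which some method converges weakly and none converges strongly, even with exact oracles.

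The closest earlier result is that of Ben-Artzi et al. [19]: solving an invertible linear system in $\ell^2$ from its matrix entries requires two limits. This gives the strong lower bound for $m=0$ with finite sections and unrestricted $C$. Neumann [15] showed that effectively closed convex sets, in suitable settings, can be hidden as fixed point sets. Our lower bounds combine a resisting oracle in the sense of [20] with a classical diagonal argument [21]. The upper bounds use Browder's regularization [22] and ideas from [6], [7], [10]. The main new content is the lower bounds for all $m$ and the separation of weak from strong convergence.

## 2. Preliminaries

Throughout, $H=\ell^2$ with its standard basis $(e_n)$. Countable orthogonal sums are identified with $H$ by enumerating their standard bases, and $\mathbb R^d$ is embedded by appending zeros. We write $d_K$ for the distance to $K$. A solution of $\mathrm{VIP}(B,K)$ is a point $x\in K$ with $\langle Bx,v-x\rangle\ge0$ for all $v\in K$. An operator $A$ is *$\beta$-cocoercive*, $\beta>0$, if $\langle Ax-Ay,x-y\rangle\ge\beta\|Ax-Ay\|^2$.

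**Lemma 2.1** (see [23]). *Let $K\subset H$ be nonempty, closed and convex.*

(i) *$p=P_Kx$ if and only if $p\in K$ and $\langle x-p,v-p\rangle\le0$ for all $v\in K$. Both $P_K$ and $I-P_K$ are $1$-cocoercive.*

(ii) *If $T$ is nonexpansive, then $I-T$ is $\frac12$-cocoercive. If $A$ is cocoercive, its zero set is closed and convex, and $x^n\rightharpoonup x$, $Ax^n\to0$ imply $Ax=0$.*

(iii) *If $B$ is continuous and monotone, $x\in K$, and $\langle Bv,v-x\rangle\ge0$ for all $v\in K$, then $x$ solves $\mathrm{VIP}(B,K)$.*

The data of a problem are $C,Q,F,f_1,\dots,f_m$ and a contraction $f$. We use two models of access.

- **Model E** ($\sigma=0$). Each of $P_C,P_Q,F,F^*,f,f_1,\dots,f_m$ may be called at any vector and returns its exact value.
- **Model S** ($\sigma=1$). Calls to $F$ and $F^*$ are replaced by reading single entries $\langle Fe_j,e_i\rangle$. The other calls are unchanged.

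**Definition 2.1** (cf. [18], [19]). A *procedure* makes finitely many calls on each problem and returns a vector. Its next call, its decision to stop and its output are arbitrary functions of the previous answers.

A *tower of height $r\ge1$* for a class of problems is a family of procedures $\Gamma_{n_1,\dots,n_r}$ such that, on each problem of the class, all limits in

$$\lim_{n_1\to\infty}\cdots\lim_{n_r\to\infty}\Gamma_{n_1,\dots,n_r}$$

exist and the final limit belongs to $S_m$. The tower is *weak* or *strong* according to the topology of these limits. The *weak* or *strong index* of the class is the least height of such a tower.

Towers of height one include all iterative methods built from these calls, with arbitrary memory, inertia, self-adaptive parameters and terminating line searches. We call a mapping *evaluable* if a procedure can compute its value at any given point to any prescribed accuracy in norm.

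**Lemma 2.2.** *Let $M$ and $M'$ be Lipschitz and $\mu$-strongly monotone, and let $x_M$, $x_{M'}$ be the unique solutions of $\mathrm{VIP}(M,C)$, $\mathrm{VIP}(M',C)$.*

(i) *$\|x_M-x_{M'}\|\le\mu^{-1}\|M'x_M-Mx_M\|$.*

(ii) *If $M$ is evaluable and $\mu$ is known, a procedure can compute $x_M$ to any prescribed accuracy.*

*Proof.* Adding the two variational inequalities gives

$$\mu\|x_M-x_{M'}\|^2\le\langle M'x_M-Mx_M,x_M-x_{M'}\rangle,$$

which proves (i).

For $w\in H$, put $x=P_Cw$ and $e(w)=\|Mx+w-x\|$. By Lemma 2.1(i),

$$\mu\|x-x_M\|^2\le\langle Mx+w-x,x-x_M\rangle,$$

so $\|x-x_M\|\le e(w)/\mu$. The function $e$ is continuous and vanishes at $x_M-Mx_M$. Run through a dense sequence of vectors $w$, computing $e(w)$ within $\mu\varepsilon/3$, until the computed value is at most $2\mu\varepsilon/3$. The search stops, and $P_Cw$ is within $\varepsilon$ of $x_M$. ∎

Let $Z=\{0,1\}^{\mathbb N}$, and let $z|N$ denote the first $N$ digits of $z$. As usual, $\Sigma^0_1$ is the family of open subsets of $Z$, $\Pi^0_h$ consists of the complements of $\Sigma^0_h$ sets, and $\Sigma^0_{h+1}$ consists of the countable unions of $\Pi^0_h$ sets. A real function is of *Baire class $h$* if it is an $h$-fold iterated pointwise limit of continuous functions.

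**Lemma 2.3** (see [21, Sections 22 and 24]). *Let $h\ge1$.*

(i) *Under a function of Baire class $h$, preimages of open sets belong to $\Sigma^0_{h+1}$.*

(ii) *There is a $\Sigma^0_{h+1}$ set $W\subset Z\times Z$ whose sections $\{z:(a,z)\in W\}$, $a\in Z$, include every $\Sigma^0_{h+1}$ subset of $Z$.*

(iii) *A function of Baire class one on $Z$ has a point of continuity.*

The next lemma is a form of the classical failure of separation for $\Sigma^0_{h+1}$ sets.

**Lemma 2.4.** *For $h\ge1$ there are $\Pi^0_h$ sets $D_1,D_2,\ldots\subset Z$ such that $\nu(z)=\inf\{n:z\in D_n\}$ has the following properties.*

(a) *No function of Baire class $h$ equals $(-1)^{\nu}$ on $\{\nu<\infty\}$.*

(b) *The indicator of $\{\nu<\infty\}$ is not of Baire class $h$.*

*Proof.* Identify $z$ with a pair $(z_0,z_1)\in Z\times Z$ and put $B_i=\{z:(z_i,z)\in W\}$. Write $B_0=\bigcup_{n\text{ even}}D_n$ and $B_1=\bigcup_{n\text{ odd}}D_n$ with $D_n\in\Pi^0_h$.

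Suppose that $\psi$ contradicts (a). Choose $z_0$ and $z_1$ whose sections are $\{\psi<1/2\}$ and $\{\psi>-1/2\}$, and let $z=(z_0,z_1)$. Then $z\in B_0$ exactly when $\psi(z)<1/2$, and $z\in B_1$ exactly when $\psi(z)>-1/2$. Hence $\nu(z)<\infty$. If $\nu(z)$ is even, then $z\in B_0$ although $\psi(z)=1$. If it is odd, then $z\in B_1$ although $\psi(z)=-1$. Both cases are impossible.

If (b) fails, choose $z_0=z_1$ with section $\{\nu=\infty\}$. Then $z=(z_0,z_1)$ satisfies $\nu(z)<\infty$ exactly when $\nu(z)=\infty$. ∎

## 3. Main Results

Fix $m\ge0$ and one of the two models, and put $h=m+\sigma$.

**Assumption 3.1.**

(A1) $C,Q\subset H$ are nonempty, closed and convex, and $F:H\to H$ is bounded and linear.

(A2) $f_1,\dots,f_m:H\to H$ are nonexpansive, and $f:H\to H$ is a contraction with coefficient $\tau<1$.

(A3) $S_m\ne\emptyset$.

We also consider two optional conditions.

(Sl) There is $\bar x\in C$ with $F\bar x\in\operatorname{int}Q$.

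(Un) $C$ is bounded and $S_m$ is a single point.

Put $A_0=F^*(I-P_Q)F$ and $A_j=I-P_{S_{j-1}}f_j$ for $j\ge1$. Lemma 2.1(i) gives

$$\langle A_0x,x-v\rangle\ge d_Q(Fx)^2\qquad(x\in H,\ v\in\Omega). \tag{1}$$

By (1), Lemma 2.1 and induction, each $A_j$ is cocoercive, and $S_j=\{x\in C:A_jx=0\}$ is closed and convex. Let $u^*=P_{S_m}f(u^*)$ be the solution of $\mathrm{VIP}(I-f,S_m)$. For $m=0$ this is the point sought in [4].

For a monotone Lipschitz operator $A$, let $R_n[A]u$ be the solution of $\mathrm{VIP}(I-u+nA,C)$. By Lemma 2.2, $R_n[A]$ is nonexpansive, it is evaluable when $A$ is, and

$$\|R_n[A']u-R_n[A]u\|\le n\|A'x-Ax\|,\qquad x=R_n[A]u. \tag{2}$$

Let $F_k$ be obtained from $F$ by setting all entries outside the first $k$ rows and columns to zero. Then $\|F_k\|\le\|F\|$, and $F_k\to F$, $F_k^*\to F^*$ pointwise.

**Algorithm 1**

**Step 0.** Choose positive integers $n_0,\dots,n_m$ and, in Model S, $k$. Put $\tilde F=F$ in Model E and $\tilde F=F_k$ in Model S. Set $\tilde A_0=\tilde F^*(I-P_Q)\tilde F$ and $j:=0$.

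**Step 1.** Put $T_j=R_{n_j}[\tilde A_j]$.

**Step 2.** If $j<m$, put $\tilde A_{j+1}=I-T_jf_{j+1}$, set $j:=j+1$ and go to Step 1.

**Step 3.** Approximate the solution of $x=T_m\big((1-1/n_m)f(x)\big)$.

**Remark 3.1.** The point in Step 3 solves $\mathrm{VIP}(M,C)$ for $M=I-T_m\circ((1-1/n_m)f)$. This operator is strongly monotone with modulus $\max\{1/n_m,1-\tau\}$. By Lemma 2.2(ii), the point can be approximated without knowing $\|F\|$ or $\tau$. Here and below we use accuracy $1/n$, where $n$ is the index whose limit is taken first, so this error disappears in the first limit.

**Lemma 3.1.** *Under Assumption 3.1, Algorithm 1 is a strong tower of height $h+1$ with limit $u^*$. The limits are taken in the order $k$ (in Model S), $n_0,\dots,n_m$.*

*Proof.* We first recall why

$$R_n[A_j]u\to P_{S_j}u\qquad(u\in H). \tag{3}$$

Put $x^n=R_n[A_j]u$ and $p=P_{S_j}u$. Testing the variational inequality with $p$ gives

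$$\|x^n-p\|^2+n\langle A_jx^n,x^n-p\rangle\le\langle u-p,x^n-p\rangle. \tag{4}$$

By cocoercivity, $(x^n)$ is bounded and $A_jx^n\to0$. Its weak cluster points therefore lie in $S_j$. The right side of (4) thus has nonpositive upper limit, which proves (3).

The operations in Steps 1 and 2 preserve pointwise convergence, by (2). As $k\to\infty$, $\tilde A_0$ tends pointwise to $A_0$. As $n_0\to\infty$, (3) turns $T_0$ into $P_{S_0}$ and $\tilde A_1$ into $A_1$, and so on. The last limit turns $T_m$ into $P_{S_m}$. Since $T_m$ is nonexpansive, $M$ converges pointwise in each limit, finally to $I-P_{S_m}f$. Lemma 2.2(i), with $\mu=1-\tau$, completes the proof. ∎

**Lemma 3.2.** *Under Assumption 3.1 and (Sl), there is a strong tower of height $\max\{h,1\}$ with limit $u^*$.*

*Proof.* **Case 1: $m\ge1$.** Let $Q$ contain the closed ball of radius $r>0$ about $F\bar x$. Put $x=R_n[A_0]u$, $p=P_\Omega u$ and $d=d_Q(Fx)$. By convexity, $(rx+d\bar x)/(r+d)\in\Omega$. Since $R_n[A_0]$ is nonexpansive and fixes $\bar x$, we get $d_\Omega(x)\le d\|u-\bar x\|/r$. Now (1), (4) and Lemma 2.1(i) give

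$$\|x-p\|^2+nd^2\le\|u-p\|\,d_\Omega(x)\le\frac dr\|u-\bar x\|^2.$$

Maximizing over $d$, we obtain

$$\|R_n[A_0]u-P_\Omega u\|\le\frac{\|u-\bar x\|^2}{2r\sqrt n}. \tag{5}$$

Set $n_1=n$ and $n_0=n^3$ in Algorithm 1. In Model S, first let $k\to\infty$. The sequence $x^n=R_n[A_1]u$ is bounded, so (2) and (5) give

$$\|T_1u-x^n\|\le\frac{\|f_1(x^n)-\bar x\|^2}{2r\sqrt n}\to0.$$

Thus $T_1\to P_{S_1}$ pointwise, and the proof of Lemma 3.1 continues with one limit fewer.

**Case 2: $m=0$.** In Model E, Lemma 3.1 suffices. In Model S, set $k=n_0=n$. Then $x^n=T_0u$ minimizes

$$\|x-u\|^2+n\,d_Q(F_nx)^2\quad\text{over }C. \tag{6}$$

The points $v\in\Omega$ with $Fv\in\operatorname{int}Q$ are dense in $\Omega$, and each satisfies $F_nv\in Q$ for large $n$. Hence the minimum in (6) has upper limit at most $d_\Omega(u)^2$. In particular, $(x^n)$ is bounded and $d_Q(F_nx^n)\to0$.

If $x^n\rightharpoonup\hat u$ along a subsequence, then $F_nx^n\rightharpoonup F\hat u$, because $F_n^*\to F^*$ pointwise. So $\hat u\in\Omega$. It follows that $\hat u=P_\Omega u$ and $\|x^n-u\|\to\|P_\Omega u-u\|$. Therefore $T_0u\to P_\Omega u$, and we finish as in Lemma 3.1. ∎

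**Lemma 3.3.** *Under Assumption 3.1 and (Un), there is a weak tower of height $\max\{h,1\}$.*

*Proof.* For $m=0$ only Model S needs an argument. Let $x^n$ minimize (6) with $u=0$. Comparison with $u^*$ gives

$$d_Q(F_nx^n)^2\le d_Q(F_nu^*)^2+\|u^*\|^2/n\to0.$$

Since $C$ is bounded, the argument above gives $x^n\rightharpoonup u^*$.

For $m\ge1$, put $B=I-f_m$ and solve $\mathrm{VIP}(n^2\tilde A_{m-1}+nB+I,C)$. The operator $\tilde A_{m-1}$ involves $h-1$ indices. After their limits, we obtain the solution $x^n$ of the same inequality with $A_{m-1}$. If $A_{m-1}$ is $\beta$-cocoercive, then for $v\in S_{m-1}$,

$$n^2\beta\|A_{m-1}x^n\|^2+n\langle Bv,x^n-v\rangle\le\langle x^n,v-x^n\rangle.$$

As $C$ is bounded, $A_{m-1}x^n\to0$ and $\limsup_n\langle Bv,x^n-v\rangle\le0$. By Lemma 2.1(ii) and (iii), every weak cluster point lies in $S_m=\{u^*\}$. ∎

We turn to lower bounds. The idea is to hide constraints in (SFP) so that each level of (H) resolves one more quantifier about the hidden data.

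A *switching system* consists of

- a compact metric space $Y$ and a weakly continuous map $\Psi$ from $Y$ to a separable Hilbert space $X$;
- sets $V_n\subset Y$ that are both open and closed;
- sets $U_n\subset Z$ in $\Sigma^0_{1+\sigma}$,

such that

$$Y_z:=Y\setminus\bigcup_{n:\ z\in U_n}V_n\ne\emptyset\qquad\text{for all }z\in Z.$$

Let $\Pr(Y')$ be the set of Borel probability measures on $Y$ carried by a closed subset $Y'$, and put $\operatorname{bar}\lambda=\int\Psi\,d\lambda$. The set $\operatorname{bar}\Pr(Y')$ is convex and weakly compact. A family of split feasibility problems in $X\oplus X'$ *realizes* the system if, for some maps $\Theta_z$, its solution sets are

$$\Omega_z=\{(\operatorname{bar}\lambda,\Theta_z(\lambda)):\lambda\in\Pr(Y_z)\},\qquad z\in Z. \tag{7}$$

**Lemma 3.4.** *In Model E, every switching system has realizations $(C_{z,t},Q,F)_{z\in Z}$ in $X\oplus\mathbb R^2$, one for each irrational $t\in(0,1)$. Here $C_{z,t}$ is bounded, $F$ is the last coordinate and $Q=\{0\}$.*

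*For any fixed $f,f_1,\dots,f_m$ and any countable family of procedures, there is $t$ such that the output of each procedure is locally constant in $z$.*

*Proof.* Let $Y_{z,N}$ be obtained from $Y$ by removing those $V_n$ for which $U_n$ contains every sequence starting with $z|N$. Since the $U_n$ are open, these closed sets decrease to $Y_z$. Put $K_{z,N}=\operatorname{bar}\Pr(Y_{z,N})$. Weak* compactness of $\Pr(Y)$ gives

$$\bigcap_NK_{z,N}=\operatorname{bar}\Pr(Y_z)=:K_z.$$

Let $I_N(t)$ be the closed dyadic interval of length $2^{-N}$ containing $t$. Choose $\rho\ge\sup\|\Psi\|$ and put $\delta=2\rho+1$. Define

$$\varphi_{z,t}(x,a)=\sup_{N\ge1}2^{-N}d_{K_{z,N}\times I_N(t)}(x,a),$$

$$C_{z,t}=\{(x,a,s):\|x\|\le\rho,\ 0\le a\le1,\ \varphi_{z,t}(x,a)\le s\le\delta\}.$$

This set is closed, bounded and convex. With $F(x,a,s)=s$, the solution set is $K_z\times\{(t,0)\}$, as required in (7).

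Say that $(z',t')$ *agrees with $(z,t)$ to depth $N$* if $z'|N=z|N$ and $I_N(t')=I_N(t)$. We claim that, if $q=(q_x,q_a,q_s)$ and $q_a\ne t$, then $P_{C_{z',t'}}q$ is the same for all pairs agreeing with $(z,t)$ to some depth.

Let $p=P_{C_{z,t}}q$. Suppose first that $p_s=0$, so that $p=(x,t,0)$ with $x\in K_z$. For $a\in I_N(t)$ we have $\varphi_{z,t}(x,a)\le2^{-N}|a-t|$. Since $t$ is interior to every $I_N(t)$, it follows that $\varphi_{z,t}(x,a)=o(|a-t|)$. Lemma 2.1(i), tested with $(x,a,\varphi_{z,t}(x,a))$, gives

$$(q_a-t)(a-t)+o(|a-t|)\le0$$

on both sides of $t$. This forces $q_a=t$, a contradiction.

Hence $p_s>0$. Choose $N$ with $2^{-N}\delta<p_s$. For pairs agreeing to depth $N$, the first $N$ terms defining $\varphi$ coincide, and the others are less than $p_s/2$ when $\|x\|\le\rho$ and $0\le a\le1$. The corresponding sets therefore coincide in the half-space $s>p_s/2$. So $p$ is a local, hence global, minimizer of the distance to $q$ over each of them. This proves the claim.

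Now fix a countable list of pairs $(z',t')$ in which every possible value of $(z'|N,I_N(t'))$ occurs, for every $N$. Let $\mathcal T$ be the set of $a$-coordinates of all points at which the procedures call $P_C$ on the listed problems. This set is countable. Choose an irrational $t\in(0,1)\setminus\mathcal T$.

Fix $z$ and a procedure. Suppose that its first $i$ answers are the same for all pairs agreeing with $(z,t)$ to some depth. Its next call is then the same for all these pairs, one of which is on the list. If this is a call to $P_C$, its $a$-coordinate lies in $\mathcal T$ and differs from $t$. By the claim, the answer is again common to all pairs agreeing to some larger depth. The other oracles do not depend on the pair. The run on $(z,t)$ is finite, so induction on $i$ proves local constancy. ∎

For Model S we use the following matrices. Given $b\in Z$, let $i_1<i_2<\cdots$ be the positions of its ones, and put $i_0=0$. On $\ell^2(\{0,1,\dots\})$, define $N_be_{i_l}=e_{i_{l-1}}$ for $l\ge1$ and $N_be_i=0$ for all other $i$. Put

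$$G_b=I-2N_b. \tag{8}$$

Then $\|G_b\|\le3$, and column $j$ depends only on $b|j$. If $b$ has finitely many ones, $N_b$ is nilpotent and $\ker G_b=\{0\}$. Otherwise $\ker G_b$ is spanned by

$$w_b=\sum_{l\ge0}2^{-l}e_{i_l},\qquad\|w_b\|^2=4/3.$$

**Lemma 3.5.** *In Model S, every switching system has a realization $(C,Q,F_z)_{z\in Z}$ with a fixed bounded set $C$, $Q=\{0\}$ and $\|F_z\|\le3$. For fixed $f,f_1,\dots,f_m$, the output of every procedure is locally constant in $z$.*

*Proof.* Write $U_n=\bigcup_jU_{n,j}$ with $U_{n,j}$ closed. Define $b^n(z)\in Z$ using a counter $j$, initially $1$. At step $i$, if no element of $U_{n,j}$ starts with $z|i$, output $1$ and increase $j$ by one. Otherwise output $0$. The map $b^n$ is continuous, and $b^n(z)$ has finitely many ones exactly when $z\in U_n$.

Let $X'$ consist of square-summable sequences $v=(v^n)_{n\ge1}$ of vectors in $\ell^2(\{0,1,\dots\})$. Let $C$ consist of the pairs $(x,v)$ with $\|v\|\le1$ for which some $\lambda\in\Pr(Y)$ satisfies

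$$x=\operatorname{bar}\lambda,\qquad v^n_0=2^{-n}\lambda(V_n)\quad(n\ge1).$$

This set is bounded and convex. It is closed because $\Pr(Y)$ is weak* compact and the indicators of the $V_n$ are continuous. Put $F_z(x,v)=(G_{b^n(z)}v^n)_n$.

If $z\in U_n$, the equation $F_z(x,v)=0$ forces $v^n=0$ and $\lambda(V_n)=0$. Otherwise it forces $v^n=2^{-n}\lambda(V_n)w_{b^n(z)}$. These values give $\|v\|^2\le4/9$, so every $\lambda\in\Pr(Y_z)$ occurs and (7) holds. Each entry of $F_z$ is locally constant in $z$, and a procedure reads finitely many entries. ∎

**Lemma 3.6.** *Let $h\ge1$. There are two classes of problems satisfying Assumption 3.1, with $C$ bounded, $Q=\{0\}$, $\|F\|\le3$ and all $f_j$ translations, such that:*

(a) *the first has no weak tower of height $h$, and in Model E it lies in $\mathbb R^{m+3}$;*

(b) *the second satisfies (Un) and has no strong tower of height $h$.*

*Proof.* Take $D_n$ and $\nu$ from Lemma 2.4. Define sets of labels as follows.

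- For (a), let $X_0=\mathbb R$, $L(n)=\{(-1)^n\}$ and $L(\infty)=\{-1,1\}$.
- For (b), let $X_0=\ell^2$, $L(n)=\{e_n\}$ and $L(\infty)=\{0\}$.

For $y\in Z$, put $n(y)=\inf\{n:y_n=0\}$. In both cases

$$\Lambda=\{(y,\xi):y\in Z,\ \xi\in L(n(y))\}$$

is compact and metrizable, with the weak topology on $\xi$.

**Case 1: $m\ge1$.** Fix a bijection $(n,l)\mapsto[n,l]$ from $\mathbb N^2$ to $\mathbb N$. Put $E^m_n=Z\setminus D_n$. By the definition of the Borel classes, we can choose $E^j_n\in\Sigma^0_{j+\sigma}$ successively for $j=m-1,\dots,1$ so that

$$E^j_n=\bigcup_l\big(Z\setminus E^{j-1}_{[n,l]}\big)\qquad(2\le j\le m). \tag{9}$$

Let $\chi^j(z)\in Z$ have $n$-th digit $1$ exactly when $z\in E^j_n$. Then $n(\chi^m(z))=\nu(z)$.

Let $Y$ be the compact space of all $(y^1,\dots,y^m,\xi)$ with $y^j\in Z$, $(y^m,\xi)\in\Lambda$ and

$$y^j_n+y^{j-1}_{[n,l]}\ge1\qquad(2\le j\le m;\ n,l\in\mathbb N). \tag{10}$$

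Put $c(y)=\sum_n2^{-n}y_n$, $X=\mathbb R^m\oplus X_0$, and

$$\Psi=(c(y^1),\dots,c(y^m),\xi),\qquad V_n=\{y^1_n=0\},\qquad U_n=E^1_n.$$

Then $Y_z$ is given by the coordinatewise inequality $y^1\ge\chi^1(z)$. By (9), it contains the nonempty set

$$Y_z^*=\{(\chi^1(z),\dots,\chi^m(z))\}\times L(\nu(z)).$$

Minimizing $c(y^1)$ over $Y_z$ leaves exactly the points with $y^1=\chi^1(z)$. On these points, (9) and (10) give $y^2\ge\chi^2(z)$. Minimizing $c(y^2)$ then leaves $y^2=\chi^2(z)$. After $m$ minimizations, exactly $Y_z^*$ remains.

Realize this system by Lemma 3.4 or Lemma 3.5. Put $f=0$, and let $f_j$ subtract the $j$-th unit vector of $\mathbb R^m$. Then $S_j$ is the set of minimizers of the $j$-th coordinate on $S_{j-1}$. A measure minimizes the integral of a continuous function exactly when it is carried by the minimizers of that function. Thus (7) yields

$$S_m=\{(\operatorname{bar}\lambda,\Theta_z(\lambda)):\lambda\in\Pr(Y_z^*)\}. \tag{11}$$

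**Case 2: $m=0$.** Here $\sigma=h=1$. The closed sets $D_n$ and their complements both belong to $\Sigma^0_2$. Take $Y=\Lambda$ and $\Psi=\xi$. Remove $\{y_n=0\}$ when $z\notin D_n$, and remove $\{y_n=1\}$ when $z\in D_n$. This determines $y$, with $n(y)=\nu(z)$. Lemma 3.5, with $f=0$, gives (11) with $Y_z^*=Y_z=\{y\}\times L(\nu(z))$.

In both cases, take the class of all the problems constructed, and suppose that it has a tower of height $h$. In Model E, choose $t$ for this tower by Lemma 3.4. The outputs of all its procedures are then continuous in $z$.

For (a), the $X_0$-coordinate of the final weak limit is of Baire class $h$. By (11), it equals $(-1)^{\nu(z)}$ whenever $\nu(z)<\infty$. This contradicts Lemma 2.4(a). In Model E the ambient space is $\mathbb R^m\oplus\mathbb R\oplus\mathbb R^2$.

For (b), $Y_z^*$ is a single point, so (Un) holds. If the limits are strong, the norm of the $X_0$-component of the final limit is of Baire class $h$. By (11), it is the indicator of $\{\nu<\infty\}$. This contradicts Lemma 2.4(b). ∎

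**Theorem 3.1.** *Let $m\ge0$. Put $h=m$ in Model E and $h=m+1$ in Model S. The indices of the problems in $\ell^2$ satisfying Assumption 3.1 are those in Table 1.*

*They are the same whether the tower may return any point of $S_m$ or must return $u^*$. The upper bounds require no knowledge of $\|F\|$, $\tau$ or a Slater point. The lower bounds hold already for bounded $C$ and $\|F\|\le3$.*

**Table 1.** *Least number of nested limits*

| Class of problems | Weak convergence | Strong convergence |
|---|---|---|
| All | $h+1$ | $h+1$ |
| Those satisfying (Sl) | $\max\{h,1\}$ | $\max\{h,1\}$ |
| Those satisfying (Un) | $\max\{h,1\}$ | $h+1$ |

*Proof.* Lemmas 3.1–3.3 give the upper bounds, with limit $u^*$. Every index is at least one, and the height of a tower can be raised by adding a dummy index. Hence Lemma 3.6 gives the lower bounds in the first row and the strong lower bound in the third.

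It remains to exclude weak towers of height $h-1$ under (Sl) and under (Un), when $h\ge2$. In this case $m\ge1$. Start from the class of Lemma 3.6(a) with $m-1$ levels, which has no weak tower of height $h-1$.

For (Un), append the level $f_m=0$. Then $S_m=\{P_{S_{m-1}}0\}\subset S_{m-1}$, so a tower for the new class also solves the old one.

For (Sl), put

$$C'=C\times[0,1],\qquad F'(x,s)=(Fx,s),\qquad Q'=\{(v,s):\|v\|\le s\}.$$

Any $(x,1)$ with $x\in\Omega$ is a Slater point. Let the first level minimize $s$, so that its solution set is $\Omega\times\{0\}$. Let the remaining levels be the original ones, acting on $x$. Each call to the new problem can be answered with at most one call to the old problem. Again a tower for the new class solves the old one. ∎

**Corollary 3.1.**

(i) *In Model E with $m=1$, no iterative method converges to a point of $S_1$ on all solvable problems in $\mathbb R^4$. This holds even when $C$ is compact, $F$ is the last coordinate, $Q=\{0\}$ and $f_1$ is a fixed translation.*

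(ii) *Consider problems in $\ell^2$ satisfying (Un), either in Model E with $m=1$ or in Model S with $m=0$. One iterative method converges weakly to the solution on all of them. No iterative method converges strongly to the solution on all of them.*

*Proof.* Apply Lemmas 3.3 and 3.6 with $h=1$. ∎

In (i), the mapping $P_CP_{\ker F}$ is nonexpansive, has fixed point set $\Omega$, and costs one call to $P_C$. Thus (i) also applies to hierarchical fixed point methods. Likewise, it applies to gradient methods that minimize a linear function over the minimizers of the smooth convex function $d_C(x)^2+|Fx|^2$.

**Remark 3.2.** Randomization does not lower the indices. Suppose that the procedures terminate for every seed, that their calls and outputs depend measurably on the seed, and that on each problem the tower succeeds almost surely. In Lemma 3.4, $\mathcal T$ is the set of values of countably many random variables. Choose $t$ that is not an atom of any of them. The outputs are then almost surely locally constant in $z$. Replace the scalar $\psi$ used at the end of Lemma 3.6 by $\frac4\pi\mathbb E\arctan\psi$. By dominated convergence this function is of Baire class $h$, and the same contradiction follows.

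**Example 3.1.** The obstruction in Model S already occurs with data of the kind used in [4]: two balls and $f(x)=x/20$, so that $u^*=P_\Omega0$. Let $C$ be the closed unit ball about $e_0$. Let $Q$ be the closed unit ball about $(1,e_0)$ in $\mathbb R\oplus\ell^2$, and put $Fx=(0,G_bx)$ with $G_b$ from (8). Each row and column of $F$ has at most two nonzero entries, equal to $1$ or $-2$.

Since $G_be_0=e_0$, we have $\Omega=C\cap(e_0+\ker G_b)$. Therefore

$$u^*=\begin{cases}e_0,&\text{if $b$ has finitely many ones},\\ e_0-\frac34w_b,&\text{otherwise}.\end{cases}$$

The coordinate $\langle u^*,e_0\rangle$ is $1$ in the first case and $1/4$ in the second. Both cases are dense in $Z$, so this coordinate is nowhere continuous in $b$. By Lemma 2.3(iii), no method reading finitely many entries per step converges even weakly to $u^*$ for every $b$. In particular, no adaptive truncation of the algorithm in [4] does so.

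The numerical example in [4] is different because it satisfies (Sl). Lemma 3.2 gives a strongly convergent finite-section method for all such problems.

## 4. Conclusion

We have determined how many nested limits are needed to solve hierarchical variational inequalities over the split feasibility problem in $\ell^2$ (Theorem 3.1). A final contraction costs no additional limit, and neither does ignorance of $\|F\|$. Each nonexpansive level costs one, as does replacing $F$ and $F^*$ by finite sections. Consequently, some additional hypothesis is unavoidable in convergence theorems for hierarchical methods using these oracles. Even for a bounded constraint set and a unique solution, weak convergence cannot always be upgraded to strong convergence (Corollary 3.1).

These are worst-case results for the two stated models. They do not exclude convergence on more regular subclasses or with stronger oracles, and the towers giving the upper bounds are not designed for efficiency.
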